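# On the Graphs that Make the Quadratic Shortest Path Problem Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Shortest Path Problem with nonnegative costs is strongly NP-hard and, unless P = NP, has no approximation algorithm in general. We study which graphs are responsible. For every class of digraphs closed under taking subgraphs and shortening unbranched paths, we prove a trichotomy: the problem is polynomially solvable, or it is strongly NP-hard but has a randomized $O(\sqrt{\log n})$-approximation, or it is NP-hard to decide whether the optimum is zero. For acyclic digraphs we need no closure assumption. Let $T$ be the least number of unions of two $s$–$t$ paths such that every $s$–$t$ path lies in one of them. We give a randomized $O(\sqrt{\log n})$-approximation in time polynomial in $T$ and the input size, and we show that every acyclic digraph encodes 3-colouring on $\Omega(\log T)$ vertices. Under the nonuniform Exponential Time Hypothesis, the problem is therefore approximable in polynomial time on a class of acyclic digraphs exactly when $T$ is polynomially bounded on that class.

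**Keywords:** Quadratic shortest path problem, Approximability, Directed treewidth, Exponential Time Hypothesis

## 1 Introduction

With nonnegative arc lengths, a shortest path can be found efficiently in any directed graph. This changes when a path also pays for each pair of arcs it contains, as it does when travel times are correlated or when some arcs are in conflict. The resulting model is the Quadratic Shortest Path Problem (QSPP).

Rostami, Malucelli, Frey, and Buchheim [21] proved that the QSPP is strongly NP-hard, by encoding the Quadratic Assignment Problem in a family of layered graphs. Hu and Sotirov [11] gave a smaller reduction, which uses bundles of parallel arcs in series. Rostami et al. [20] showed that the QSPP cannot be approximated at all unless P = NP, and that its convex case is APX-hard. Carlson, Makarychev, and Mosenzon [4] later excluded every constant ratio in the convex case, already on series-parallel graphs. Each of these reductions builds its own graphs, and leaves open where the boundary of inapproximability lies.

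Deciding whether the optimum is zero amounts to finding a path that avoids forbidden pairs, a problem shown to be NP-complete in [8]. Kolman and Pangrác [15] and Kováč [16] classified its complexity by the relative position of the pairs. German [10] instead restricted the graph. For forbidden pairs of vertices in an acyclic digraph, he gave a reduction to 2-SAT when each position of the path has at most two candidate vertices.

In this paper we locate the boundary in two settings. Theorem 1 classifies all classes of digraphs, with or without cycles, that are closed under subgraphs and under shortening unbranched paths. Its hardness statements are ordinary NP-hardness results. Theorem 2 gives a reduction that works on any prescribed acyclic digraph, together with an algorithm that matches it up to a constant factor in the exponent. Under the nonuniform Exponential Time Hypothesis (ETH), this decides for every class of acyclic digraphs whether the QSPP can be approximated. The dividing line is not the number of paths, since approximable classes can have exponentially many.

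Lower bounds for arbitrary graph classes follow the model of Marx's theorem on constraint satisfaction [17]. Fan et al. [7] used the Sauer–Shelah lemma [22] to prove regret bounds for arbitrary families of feasible solutions, at a loss logarithmic in the number of variables. A logarithmic loss would not separate polynomial from superpolynomial time, and much of Section 5 serves to avoid one. Other borrowed ideas are credited where they are used.

## 2 Problem formulation and complexity

Let $G=(V,A)$ be a digraph, possibly with parallel arcs, and put $n=|V|+|A|$. Paths are directed and simple, and logarithms are to base two. Given distinct terminals $s,t$, with $t$ reachable from $s$, and nonnegative rational costs $c$ and $q$, the problem is

$$\text{QSPP:}\qquad z^*=\min\Big\{\sum_{e,f\in P}q_{ef}+\sum_{e\in P}c_e \;:\; P \text{ is an } s\text{–}t \text{ path}\Big\}.\tag{1}$$

This is the problem of [21], because cycles can be removed from a binary flow without raising its cost.

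A *$k$-block* from $u$ to $v$ consists of an out-tree rooted at $u$, a vertex-disjoint in-tree rooted at $v$, and $k$ *middle arcs* from the first tree to the second. It contains exactly $k$ paths from $u$ to $v$, and we require each of its vertices to lie on one of them. A *$k$-chain of length $r$* is a series composition of $r$ such blocks: each starts where the previous one ends, and they are otherwise disjoint. The simplest example consists of $r$ bundles of $k$ parallel arcs.

A class of digraphs is *closed* if it is closed under taking subgraphs and under contracting an arc both of whose ends have in-degree and out-degree one. Classes closed under butterfly minors or topological minors are examples.

*Min 2CNF Deletion* asks for a truth assignment that minimizes the total weight of the falsified clauses of a 2-CNF formula.

**Theorem 1.** *Let $\mathcal G$ be a closed class of digraphs. Consider the QSPP with $G\in\mathcal G$ and arbitrary terminals.*

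*(a) If the 2-chains in $\mathcal G$ have bounded length, the problem is solvable in polynomial time.*

*(b) Suppose that the 2-chains in $\mathcal G$ have unbounded length and the 3-chains have bounded length. Then one can decide $z^*=0$ in polynomial time, and there is a randomized polynomial-time $O(\sqrt{\log n})$-approximation. The problem is strongly NP-hard, and any constant approximation ratio for it yields the same ratio for Min 2CNF Deletion.*

*(c) If the 3-chains in $\mathcal G$ have unbounded length, deciding $z^*=0$ is NP-hard, even with costs in $\{0,1\}$. Hence no finite ratio is achievable in polynomial time unless P = NP.*

A recent preprint [18] shows that Min UnCut, a special case of Min 2CNF Deletion, is NP-hard to approximate within every constant. This transfers to case (b). None of our proofs uses it.

A *bead* consists of two distinct paths with the same start, the same end, and no other common vertex. These paths are its *sides*. A *$u$–$v$ necklace* is a series composition of beads and single arcs leading from $u$ to $v$. For $u=v$ it is a single vertex. We use two elementary facts.

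- **(N1)** A necklace is the union of two $u$–$v$ paths. Conversely, the union of two $u$–$v$ paths in an acyclic digraph is a necklace, since they visit their common vertices in the same order.
- **(N2)** Inside a necklace, the union of any nonempty set of paths with the same two ends is a necklace.

For an acyclic digraph with terminals, let $T=T(G,s,t)$ be the least number of $s$–$t$ necklaces in $G$ such that every $s$–$t$ path is contained in one of them.

By the *nonuniform ETH* we mean that, for some $\delta>0$ and all sufficiently large $m$, Boolean circuits for 3-SAT on $m$ variables have size at least $2^{\delta m}$. By the sparsification lemma [12] and the standard linear-size reduction, the same then holds, with a smaller $\delta$, for 3-colourability of graphs with $m$ vertices.

**Theorem 2.** *Consider the QSPP on acyclic digraphs.*

*(a) In time polynomial in $T$ and the input size, one can decide $z^*=0$ and compute a randomized $O(\sqrt{\log n})$-approximation.*

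*(b) Given any $(G,s,t)$ and any undirected graph $F$ with at most $(\log T-33)/360$ vertices, one can compute in polynomial time costs in $\{0,1\}$ on $G$ such that $z^*=0$ if and only if $F$ is 3-colourable.*

*(c) Assume the nonuniform ETH. On an arbitrary class of triples $(G,s,t)$, some finite ratio is achievable in randomized polynomial time if and only if $T\le n^{O(1)}$ on the class. Otherwise no finite ratio is achievable even in time $T^{\varepsilon}$ times a polynomial, where $\varepsilon>0$ is an absolute constant.*

Chain length cannot replace $T$ here. Take $r$ bundles of $2^r$ parallel arcs in series, and compare them with $r$ bundles of three arcs followed by $2^r$ beads. In both graphs the longest 3-chain has length $r$. Yet $T=n^{\Theta(\log n)}$ in the first and $T=n^{O(1)}$ in the second.

The hardness results do not depend on allowing a zero optimum. Multiplying the costs by $\Lambda$ and adding one to the linear cost of each arc leaving $s$ gives a gap between $1$ and $\Lambda+1$.

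All our reductions use the following notion.

**Definition 1.** *A labelling of length $m$ consists of a subgraph $H$ of $G$, arc sets $D_1,\dots,D_m$ of $H$, and maps $\ell_j$ from $D_j$ to a set of symbols. Every $s$–$t$ path of $H$ must have exactly one arc $e_j$ in each $D_j$. Its word is $(\ell_1(e_1),\dots,\ell_m(e_m))$. The labelling is $k$-complete if the set of words is $\{0,\dots,k-1\}^m$.*

The sets $D_j$ may overlap. A $k$-chain of length $m$ from $s$ to $t$ has a $k$-complete labelling of length $m$, obtained by numbering the middle arcs of each block.

**Lemma 1.** *Given a $k$-complete labelling of length $m$ and nonnegative weights $\omega_{ij}(a,b)$, one can compute in polynomial time costs with*

$$z^*=\min_{y\in\{0,\dots,k-1\}^m}\ \sum_{i,j}\omega_{ij}(y_i,y_j).$$

*Moreover, every path yields a word whose value is at most the cost of the path.*

*Proof.* Let $q_{ef}$ be the sum of $\omega_{ij}(\ell_i(e),\ell_j(f))$ over all $i,j$ with $e\in D_i$ and $f\in D_j$. Let $c_e=0$ on $H$, and let $c_e$ be one plus the sum of all weights elsewhere. A path of $H$ costs exactly the value of its word, and every word occurs. Any other path costs more than every word. $\square$

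For $k=2$ this encodes Min 2CNF Deletion. For $k=3$ it encodes 3-colouring: put $\omega_{ij}(a,a)=1$ for each edge $ij$ and each $a$, and let all other weights be zero. In the latter case every positive cost can be replaced by one without affecting whether $z^*=0$. Both problems are NP-hard with unit weights [9].

*Proof of the hardness statements in Theorem 1.* Suppose that $\mathcal G$ contains arbitrarily long $k$-chains, where $k\in\{2,3\}$. The *core* of a block is the $k$-block left after removing its unbranched initial and final paths. Perform all permitted contractions in each chain. The cores then have bounded size, since their trees have at most $k$ leaves. Hence one fixed core occurs arbitrarily often within a single chain.

Keep every third copy of this core and cut all other cores down to single paths. Contract again, and delete the unbranched paths at the two ends. It follows that $\mathcal G$ contains, for every $m$, the graph made of $m$ copies of the fixed core joined in series by paths of two arcs. This graph can be built in polynomial time and has a $k$-complete labelling of length $m$. Apply Lemma 1. $\square$

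## 3 The quadratic shortest path problem on necklaces

We first show that blocks are the only obstruction to being a path or a necklace, even in the presence of cycles.

**Lemma 2.** *Let $u\neq v$ be vertices of a digraph, with $v$ reachable from $u$.*

*(i) If there are two $u$–$v$ paths, there is a 2-block from $u$ to $v$.*

*(ii) The union of all $u$–$v$ paths is a necklace if and only if there is no 3-block from $u$ to $v$.*

*Proof.* (i) Follow the second path from the vertex where it first leaves the first path until it next meets that path. It meets it at a later vertex, because it is simple. This detour and the first path form a 2-block.

(ii) The number of $u$–$v$ paths in a necklace is a power of two. By (N2), a necklace therefore contains no 3-block. For the converse, suppose that there is no 3-block from $u$ to $v$.

First assume that the digraph is acyclic, and discard everything not on a $u$–$v$ path. Suppose that there are three arcs no two of which lie on a common path. The vertices that reach one of their tails are then disjoint from the vertices reachable from one of their heads. An out-tree in the first set and an in-tree in the second give a 3-block. So no such arcs exist. By Dilworth's theorem, two $u$–$v$ paths cover all arcs, and (N1) applies.

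In general, let $K$ be an inclusion-maximal $u$–$v$ necklace, and suppose that a $u$–$v$ path $P$ is not contained in $K$. A *junction* is a vertex on all $u$–$v$ paths of $K$. Let $x$ be the tail of the first arc of $P$ outside $K$, and let $j$ be the last junction on $P[u,x]$. Let $K^+$ be the set of vertices other than $j$ that are reachable from $j$ in $K$. It contains $v$. Let $y$ be the first vertex of $P$ after $x$ that lies in $K^+$, and let $x'$ be the last vertex of $P$ before $y$ that lies in $K$.

We claim that $P[x',y]$ is not contained in $K$, and that $y$ does not reach $x'$ in $K$. If $x'\ne x$, then $x'$ strictly precedes the junction $j$ in $K$, which gives both claims. If $x'=x$, the first claim holds by the choice of $x$. The second holds because all vertices of $K^+$ that reach $x$ in $K$ lie on $P[j,x]$.

Thus $K\cup P[x',y]$ is acyclic and is the union of its $u$–$v$ paths. By the acyclic case it is a necklace, contrary to the maximality of $K$. So all $u$–$v$ paths lie in $K$, and (N2) finishes the proof. $\square$

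In an acyclic digraph, the proof also finds a 3-block in polynomial time whenever one exists.

A *string* is a sequence of necklaces of $G$ leading from $s$ to $t$, each starting where the previous one ends. These necklaces may intersect. The string *covers* a path if the path is a concatenation of one end-to-end path from each of them.

We use the result of Agarwal et al. [1] that Min 2CNF Deletion on $m$ variables has a randomized polynomial-time $O(\sqrt{\log m})$-approximation. Arbitrary weights reduce to polynomially many repeated clauses, by guessing the heaviest clause falsified in an optimal solution and rounding.

**Lemma 3.** *Given a list of strings that together cover all $s$–$t$ paths, one can decide $z^*=0$ and compute a randomized $O(\sqrt{\log n})$-approximation, in time polynomial in the size of the instance and the list.*

*Proof.* Discard strings with more than $n$ beads, as they cover no path. For each remaining string, introduce one Boolean variable per bead to select a side. An assignment defines an $s$–$t$ walk. Each occurrence of an arc in the string is used either always or exactly when a certain literal is true.

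Evaluate the objective of (1) over the arc occurrences of the walk. The result is a nonnegative combination of conjunctions of at most two literals. It is therefore a nonnegative constant plus a Min 2CNF Deletion objective.

Every such walk contains an $s$–$t$ path of no greater cost. For a string covering an optimal path, the minimum is $z^*$. So we run the algorithm of [1] on every string and return the cheapest path obtained. Whether a string has a walk of cost zero is decided by 2-SAT. $\square$

## 4 Digraphs without long chains

Fix $k\in\{2,3\}$ and $r\ge1$, and let $G$ contain no $k$-chain of length $r$. In this section we cover its paths by polynomially many strings. We use three known results on directed treewidth.

- **(D1)** For each $g$, every digraph of sufficiently large directed treewidth contains the cylindrical grid of order $g$ as a butterfly minor [14]. This grid consists of $g$ equally oriented concentric cycles, crossed by $2g$ paths directed alternately inwards and outwards. A butterfly minor arises from a subgraph by contracting arcs that are the only arc leaving their tail or the only arc entering their head.
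- **(D2)** If the directed treewidth is less than $p$, then for every $W\subseteq V$ there is a set $S$ of at most $p$ vertices such that each strong component of $G-S$ contains at most $|W|/2$ vertices of $W$. Otherwise the components containing a majority of $W$ would form a haven of order $p+1$, which forces directed treewidth at least $p$ [13].
- **(D3)** For bounded directed treewidth and a bounded number of terminal pairs, the vertex-disjoint paths problem is solvable in polynomial time [13].

### 4.1 A hierarchy of vertex sets

A *pass* of a path through $X\subseteq V$ is a maximal subpath with all its vertices in $X$. A *hierarchy* is a rooted binary tree of vertex sets, called *clusters*. Its root is $V$, its leaves are the singletons, and every other cluster is the disjoint union of its two children. The next lemma is a variant of the tree-zig-zag decompositions of de Oliveira Oliveira [6].

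**Lemma 4.** *There is a constant $w=w(r)$ for which one can compute in polynomial time a hierarchy such that every path has at most $w$ passes through each cluster.*

*Proof.* Two neighbouring cycles of the cylindrical grid of order $3r+1$, with the arcs between them, contain a 3-chain of length $r$. Each block takes three consecutive inward arcs as middle arcs and returns along the next outward arc.

Undoing a butterfly contraction preserves such a chain. Indeed, suppose that $(x,y)$, the only arc leaving $x$, was contracted to a vertex of the chain. Replace that vertex by $y$, and add $(x,y)$ if some arc of the chain enters $x$. This either adds a vertex to an in-tree or subdivides an arc of an out-tree. The other kind of contraction is symmetric. Since a 3-chain contains a 2-chain of the same length, (D1) shows that the directed treewidth of $G$ is less than some $p=p(r)$.

At the top of the hierarchy, assemble $V$ by adding the strong components of $G$ one at a time in topological order. A path has at most one pass through each prefix union.

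We then recursively treat a strong component $C$ of $G-W$, where $|W|\le 2p+2$, starting with $W=\emptyset$. Stop if $|C|=1$. Otherwise find a set as in (D2) by enumeration, add a vertex of $C$ to it, and call the result $S$. Let $C_1,\dots,C_l$ be the strong components of $G[C]-S$ in topological order. Assemble $C$ by adding first these components and then the vertices of $C\cap S$, one at a time.

Consider a subpath that avoids $W\cup S$ and has both ends in $C_1\cup\dots\cup C_i$. It stays in $C$, because $C$ is a strong component of $G-W$. By the topological order, it stays in $C_1\cup\dots\cup C_i$. So any two successive passes through this union are separated by a vertex of $W\cup S$, and there are at most $3p+4$ passes. Adding vertices of $S$ raises this bound to at most $w:=4p+5$.

To continue the recursion, let $\hat C_i$ be the strong component of $G-S$ containing $C_i$, and put $W_i=S\cup(W\cap \hat C_i)$. Then $|W_i|\le 2p+2$. The strong component of $G-W_i$ containing $C_i$ lies in $\hat C_i$, so it avoids $W\cup S$ and equals $C_i$. We can therefore recurse on $(C_i,W_i)$. The sets $C_i$ are disjoint proper subsets of $C$, so there are $O(n)$ calls. $\square$

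### 4.2 Rigid partitions

A *piece* is a cluster or a difference $X\setminus Y$ of clusters $Y\subsetneq X$. A path has at most $a:=2w$ passes through a piece.

Fix an $s$–$t$ path $P$. Let $(u_1,v_1),(u_2,v_2),\dots$ be the ends of its passes through a piece $Z$. A *rerouting* in $Z$ is a family of vertex-disjoint paths in $G[Z]$, one from $u_j$ to $v_j$ for each $j$. Let $K_j$ be the union of the $j$-th paths of all reroutings. The $j$-th pass is *rigid* if $K_j$ is a path (for $k=2$) or a necklace (for $k=3$). The piece is *rigid* if all its passes are rigid, and *flexible* otherwise. Singletons are rigid.

Put $L=2ar$ and $\rho=L^a$.

**Lemma 5.** *There are no $\rho$ pairwise disjoint flexible pieces.*

*Proof.* Suppose that $Z_1,\dots,Z_\rho$ are such pieces. Designate a non-rigid pass in each, and number the pieces in the order in which these passes occur on $P$. Split $P$ into consecutive vertex-disjoint segments $I_1,\dots,I_\rho$, where for $i\geq2$ the segment $I_i$ begins with the designated pass of $Z_i$. No pass through any of these pieces is split. If a pass through $Z_i$ lies in $I_j$, call $|i-j|$ its *distance*.

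At most $a-1$ passes through $Z_i$ have nonzero distance. Hence one of the ranges $[L^b,L^{b+1})$ with $0\le b<a$ contains none of their distances. Choose a value of $b$ that works for at least $\rho/a$ indices $i$, and call these indices *good*.

Divide $\{1,\dots,\rho\}$ into intervals of length $L^{b+1}$. One interval $J$ contains at least $L^{b+1}/a=2rL^b$ good indices. Among them choose $i_1<\dots<i_r$ with successive differences at least $2L^b$. A pass through $Z_{i_l}$ that lies in a segment indexed by $J$ has distance less than $L^{b+1}$, and thus less than $L^b$.

We can therefore group the segments indexed by $J$ into consecutive subpaths $Q_1,\dots,Q_r$ such that $Q_l$ contains the designated pass of $Z_{i_l}$ and meets none of the other chosen pieces. The graphs $G_l=G[Z_{i_l}]\cup Q_l$ are then pairwise vertex-disjoint.

Each rerouting in $Z_{i_l}$ turns $Q_l$ into a path of $G_l$ with the same ends. For $k=2$ this gives at least two paths. For $k=3$ these paths do not lie in one necklace, since (N2) would then make the designated pass rigid. By Lemma 2, $G_l$ contains a $k$-block between the ends of $Q_l$. The arcs of $P$ between successive $Q_l$ join these blocks into a $k$-chain of length $r$, a contradiction. $\square$

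The next step adapts the usual packing-versus-covering argument on tree decompositions [19].

**Lemma 6.** *The set $V$ has a partition into at most $6\rho$ rigid pieces.*

*Proof.* If no cluster is flexible, take $V$ itself. Otherwise consider the subtree $\mathcal T$ formed by the minimal flexible clusters and their ancestors. All clusters outside $\mathcal T$ are rigid. The leaves of $\mathcal T$ are disjoint, so there are fewer than $\rho$ of them by Lemma 5. Split each leaf into its two rigid children.

Partition $\mathcal T$ into at most $2\rho$ vertical paths $X_0\subset X_1\subset\dots\subset X_l$, where $X_0$ is a leaf or a branching node and all other nodes have exactly one child in $\mathcal T$. The sets $X_l\setminus X_0$ and the leaves of $\mathcal T$ together partition $V$. Each $X_i\setminus X_{i-1}$ is a cluster outside $\mathcal T$, and hence rigid.

On each vertical path, start at $i=0$ and find the least $j>i$ for which $X_j\setminus X_i$ is flexible. Split this piece into the rigid pieces $X_{j-1}\setminus X_i$ and $X_j\setminus X_{j-1}$, and continue from $j$. If there is no such $j$, the remainder is rigid or empty.

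The flexible pieces found on all vertical paths are disjoint, so there are fewer than $\rho$ of them. The leaves, these flexible pieces, and the remainders each contribute at most $2\rho$ rigid pieces. $\square$

*Proof of the algorithmic statements in Theorem 1.* A *description* consists of a partition of $V$ into at most $6\rho$ pieces and a sequence of at most $6\rho a$ arcs between different pieces. There are polynomially many descriptions. By Lemma 6, every $s$–$t$ path has a description made of a partition that is rigid for it and its sequence of arcs between different pieces. A description specifies the ends of all passes, and therefore all the graphs $K_j$.

In case (a) take $k=2$. A rigid description determines its path, so there are polynomially many $s$–$t$ paths. They can be listed by backtracking, extending a prefix only when $t$ remains reachable while avoiding it. We return the cheapest.

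In case (b) take $k=3$. Enumerate the descriptions, and discard those whose prescribed passes cannot be realized disjointly within their pieces. An arc $(x,y)$ of a piece belongs to $K_j$ exactly when the disjoint paths problem in that piece stays solvable after replacing $(u_j,v_j)$ by $(u_j,x)$ and $(y,v_j)$. All these tests take polynomial time by (D3). Whenever all $K_j$ are necklaces, output the string formed by them and the arcs of the description. The resulting list covers every $s$–$t$ path, and Lemma 3 applies. $\square$

## 5 Tight bounds for acyclic digraphs

From now on $G$ is acyclic, and every vertex lies on an $s$–$t$ path. The two sides of Theorem 2 come from the following approximate min–max relation.

**Theorem 3.** *One can compute in polynomial time a 3-complete labelling whose length $m$ satisfies*

$$(3/2)^m\le T\le 2^{360m+33}.$$

*Moreover, one can list with polynomial delay at most $2^{360m+33}$ necklaces such that every $s$–$t$ path lies in one of them.*

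We construct two labellings and take the longer. The first is long if the graph has many levels, in a sense defined below. The second is long if there are many ways to move between the levels.

### 5.1 Extracting a complete labelling

A *diagram* of depth $M$ has nodes in layers $M,\dots,0$, with a single root in layer $M$. Each node in layer $j\ge1$ has at most 16 links to layer $j-1$, and these links carry distinct symbols. A *route* is a sequence of links from the root to layer 0. It spells a word whose $j$-th letter is the symbol on its link out of layer $j$. The diagram *fits* a labelling of length $M$ if every route spells the word of some path.

The next lemma is a constructive Sauer–Shelah argument in the manner of order shattering [2]. For extensions of the Sauer–Shelah lemma to several values per coordinate, see [5].

**Lemma 7.** *Given a labelling and a fitting diagram of depth $M$ with $N\geq1$ routes, one can compute in polynomial time a 3-complete labelling of length $m$ with $8m\ge\log N-1.17M$.*

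*Proof.* For $j=1,\dots,M$ we either discard position $j$, or keep it and colour its symbols with $\{0,1,2\}$. We maintain a set $Y_j$ of nodes in layer $j$ with the following property. From each node of $Y_j$, every colour pattern on the kept positions up to $j$ is realized by some sequence of links to layer 0. Initially, $Y_0$ is the whole of layer 0.

Let $\pi(x)$ count the link sequences from the root to $x$, and put $\nu_j=\sum_{x\in Y_j}\pi(x)$, so that $\nu_0=N$. For $x$ in layer $j$, let $d(x)$ count its links into $Y_{j-1}$. Let $\alpha$ and $\beta$ be the sums of $\pi(x)$ over the nodes with $d(x)\ge1$ and $d(x)\ge3$, respectively. Then

$$\nu_{j-1}=\sum_x\pi(x)d(x)\le2\alpha+14\beta .$$

If $\beta<\nu_{j-1}/126$, discard the position and put $Y_j=\{x:d(x)\ge1\}$. This gives $\nu_j=\alpha\ge\frac49\nu_{j-1}$.

Otherwise keep the position. For each node with $d(x)\ge3$, fix three links into $Y_{j-1}$. Under a uniformly random colouring of the symbols, they receive three different colours with probability $2/9$. Let $Y_j$ consist of the nodes for which this happens. The method of conditional expectations finds a colouring with $\nu_j\ge\frac29\beta\ge\nu_{j-1}/567$.

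Both steps preserve the property of $Y_j$. If $m$ positions are kept, then

$$1\ge\nu_M\ge N\,567^{-m}(4/9)^{M-m}=N\,252^{-m}(4/9)^M>0 .$$

So the root belongs to $Y_M$, and the kept positions with their colours form a 3-complete labelling. The bound follows from $\log252<8$ and $\log(9/4)<1.17$. $\square$

### 5.2 Levels and traces

Call a pair $(u,v)$ *wide* if there is a 3-block from $u$ to $v$. By acyclicity, the pair stays wide when $u$ is replaced by an ancestor or $v$ by a descendant.

Put $U_0=V$. Given $U_i$, let $B_i$ be the set of its vertices with no out-neighbour in $U_i$. Define

$$U_{i+1}=\{u: u\text{ reaches at least 16 vertices of }B_i,\text{ or }(u,b)\text{ is wide for some }b\in B_i\}.$$

Each $U_i$ is closed under taking ancestors, $B_0=\{t\}$, and $U_{i+1}\subseteq U_i\setminus B_i$. Let $h$ be the last index with $U_h\neq\emptyset$. Then $s\in U_h$.

The *level* of a vertex $u$ is the largest $i$ with $u\in U_i$. Levels do not increase along arcs. An arc is *inner* if its ends have the same level, and *descending* otherwise. The *trace* of an $s$–$t$ path is its sequence of descending arcs. Let $R$ be the number of traces.

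**Lemma 8.** *The paths with a given trace form a necklace. In particular, $T\le R$. These $R$ necklaces can be listed with polynomial delay.*

*Proof.* Two vertices $u,v$ of level $i$ do not form a wide pair. Indeed, $v$ reaches some $b\in B_i$, so $(u,b)$ would be wide and $u$ would lie in $U_{i+1}$. By Lemma 2, the $u$–$v$ paths, if there are any, form a necklace. Applying this to the stretches before, between, and after the arcs of a trace proves the first claim.

Traces are listed by backtracking. The next arc may be any descending arc whose tail is reachable from the current vertex within its level, and every such choice can be completed. $\square$

**Lemma 9.** *One can compute in polynomial time a 3-complete labelling of length at least $h/10$.*

*Proof.* Assume $h\ge1$. Form a diagram with any vertex of $B_h$ as root and with layers $B_{h-1},\dots,B_0$. If $b\in B_j$ reaches at least 16 vertices of $B_{j-1}$, link it to 16 of them. Otherwise give it a single link to some $b'\in B_{j-1}$ such that $(b,b')$ is wide. The symbol of a link is the vertex it leads to.

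A longest-path computation shows whether some route has at least $h/2$ single links. If so, their 3-blocks, joined by paths, form a 3-chain from $s$ to $t$ of length at least $h/2$. The required disjointness follows from acyclicity, and we are done.

Otherwise a route chosen by following uniformly random links equals any given route with probability at most $16^{-h/2}$. So there are at least $4^h$ routes.

For $j\ge2$, let $D_j$ consist of the arcs leaving $U_{j-1}$, each labelled by its tail. Let $D_1$ consist of the arcs entering $t$, each labelled by $t$. This is a labelling with $H=G$. For every route there is an $s$–$t$ path through its vertices, and a path through $b\in B_{j-1}$, $j\geq2$, leaves $U_{j-1}$ at $b$. Hence the diagram fits. Lemma 7 gives length at least $(2-1.17)h/8\ge h/10$. $\square$

A *thinning* of $G$ keeps all descending arcs, and exactly one inner out-arc at each vertex that has one. Let $N_H(u)$ be the number of $u$–$t$ paths in a thinning $H$.

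**Lemma 10.** *One can compute in polynomial time a thinning with $N_H(s)\ge R\,2^{-30(h+1)}$.*

*Proof.* First choose the inner arcs uniformly and independently. Let $u$ and $v$ have level $i$, with $v$ reachable from $u$, and let $I$ be the set of vertices on $u$–$v$ paths. Call an inner arc *bad* if it leads from $I\setminus\{v\}$ to a vertex outside $I$. Its head cannot reach $v$, so no path contains two bad arcs.

Every bad arc lies on a path from $u$ to $B_i$. Since $u\notin U_{i+1}$, Lemma 2 shows that these paths form at most 15 necklaces. By (N1), their arcs are covered by 30 paths. Hence there are at most 30 bad arcs.

A vertex of $I\setminus\{v\}$ with $d$ bad out-arcs avoids them with probability at least $1/(d+1)\ge2^{-d}$. So the thinning contains a $u$–$v$ path with probability at least $2^{-30}$.

A trace has at most $h+1$ inner stretches. They lie in different levels and therefore survive independently. Thus the expectation of $N_H(s)$ is at least $R\,2^{-30(h+1)}$.

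To derandomize, process the vertices in reverse topological order, and keep the inner arc whose head has the largest value of $N_H$. By induction this maximizes $N_H(u)$ for all $u$ simultaneously. $\square$

### 5.3 Numbering the paths without carries

Ball and Larus [3] number the paths of an acyclic digraph by adding offsets along their arcs. We pad these offsets so that each digit of the number is written by a single arc.

**Lemma 11.** *Given a thinning $H$, one can compute in polynomial time a 3-complete labelling of length $m$ with $\log N_H(s)\le20m+4h+3$.*

*Proof.* We work in $H$. In reverse topological order we define integers $\mu(u)\geq1$ and arc offsets $o(e)$, and we put $\lambda(u)=\lceil\log_4\mu(u)\rceil$. Let $\mu(t)=1$.

For $u\ne t$, list its out-arcs $e_0,\dots,e_d$, with heads $v_0,\dots,v_d$, placing the inner arc first if there is one. Put $o(e_0)=0$. For $i\ge1$, let $o(e_i)$ be the least multiple of $4^{\lambda(v_i)}$ that is at least $o(e_{i-1})+\mu(v_{i-1})$. Finally, put $\mu(u)=o(e_d)+\mu(v_d)$.

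The *code* of a path to $t$ is the sum of its offsets. By induction, the paths from $u$ have distinct codes, which form a set $C(u)\subseteq[0,\mu(u))$ containing 0. Since $4^{\lambda(v)}<4\mu(v)$, we have

$$\mu(u)\le\mu(v_0)+5\sum_{i\ge1}\mu(v_i).$$

The arcs $e_1,\dots,e_d$ are descending, so induction gives $\mu(u)\le5^{\operatorname{level}(u)}N_H(u)$. Hence

$$M:=\lambda(s)\le\tfrac12\log N_H(s)+1.17h+1.\tag{2}$$

*The labelling.* The function $\lambda$ does not increase along arcs, and $\lambda(t)=0$. For $1\le j\le M$, every $s$–$t$ path therefore has exactly one arc in

$$D_j=\{(u,v):\lambda(u)\ge j>\lambda(v)\}.$$

Let $\ell_j(e)$ be the base-4 digit of $o(e)$ of weight $4^{j-1}$. The offset of $e=(u,v)$ is a multiple of $4^{\lambda(v)}$ and is less than $4^{\lambda(u)}$. Its $j$-th digit is thus zero unless $e\in D_j$. No carries occur along a path, and the word of a path consists of the digits of its code.

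*The diagram.* For integers $0\le i\le M$ and $y\ge0$, define the *window*

$$C(u,i,y)=\{x\in[0,4^i):\ 4^iy+x\in C(u)\}.$$

Call $(u,i,y)$ *basic* if $(u,y)=(t,0)$, or if the interval $I=[4^iy,4^i(y+1))$ contains the offset of an arc leaving $u$. For each $i$ there are at most $|A|+1$ basic triples, and their windows are nonempty.

Given any triple, we can in polynomial time either find a basic triple with the same $i$ and the same window, or conclude that the window is empty. Suppose that $(u,i,y)$ is not basic. If $u=t$, the window is empty. Otherwise let $e=(u,v)$ be the arc with the largest offset below $I$. Only codes of paths starting with $e$ can lie in $I$.

- If $\lambda(v)\le i$, then $o(e)$ and $4^iy$ are distinct multiples of $4^{\lambda(v)}$. So $o(e)+\mu(v)\le4^iy$, and the window is empty.
- If $\lambda(v)>i$, the window equals $C(v,i,y-o(e)/4^i)$, and we repeat the argument at $v$.

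This ends after at most $|V|$ steps.

Take $(s,M,0)$ as root, and the basic triples $(u,i,y)$ as layer $i$ for $i<M$. For each digit $x\in\{0,1,2,3\}$ with $C(u,i-1,4y+x)\neq\emptyset$, give $(u,i,y)$ a link with symbol $x$ to a basic triple having that window. By induction on $i$, the link sequences from a node to layer 0 spell exactly the elements of its window. The diagram therefore fits the labelling and has $N_H(s)$ routes.

Lemma 7 and (2) give $8m\ge0.415\log N_H(s)-1.37h-1.17$, which implies the claim. $\square$

### 5.4 Combining the bounds

*Proof of Theorem 3.* Apply Lemma 11 to the thinning of Lemma 10. Take the longer of the resulting labelling and that of Lemma 9, and let $m$ be its length. Then $h\le10m$, and

$$\log R\le\log N_H(s)+30(h+1)\le20m+34h+33\le360m+33 .$$

Lemma 8 gives the upper bound on $T$ and the list.

For the lower bound, consider the $s$–$t$ paths of the labelled subgraph that lie in a given necklace. If there are any, then by (N2) and (N1) their union is the union of two paths of that subgraph. It contains at most two arcs of each $D_j$, so these paths spell at most $2^m$ words. All $3^m$ words occur, and hence $3^m\le2^mT$. $\square$

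*Proof of Theorem 2.* (a) Since $(3/2)^m\le T$, the list in Theorem 3 has at most $2^{33}T^{616}$ members. Apply Lemma 3.

(b) The labelling of Theorem 3 has length at least $(\log T-33)/360$. Apply Lemma 1 to the 3-colouring instance $F$.

(c) If $T$ is polynomially bounded, use (a). Otherwise the class contains, for every $K$, a member with $T\ge n^K$. Suppose that an algorithm with finite ratio runs in time $T^\varepsilon$ times a polynomial. Such an algorithm decides whether $z^*=0$.

Fix a member with $K$ large, and put $m=\lfloor(\log T-33)/360\rfloor$. By (b), with this graph as advice, we can decide 3-colourability of graphs with $m$ vertices in time $T^\varepsilon n^{O(1)}\le T^{2\varepsilon}$. If the algorithm is randomized, repeat it $O(m^2)$ times and fix random bits that work for all these graphs.

We obtain circuits of size $2^{O(\varepsilon m)}$ for infinitely many $m$, with an absolute constant in the exponent. For a sufficiently small absolute $\varepsilon>0$, this contradicts the nonuniform ETH. $\square$

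## 6 Conclusion

We have extended the strong NP-hardness and inapproximability of the QSPP to two classifications. On closed classes of digraphs, and assuming P ≠ NP, long 2-chains are the only cause of NP-hardness, and long 3-chains are the only cause of hardness of deciding $z^*=0$. Without long 3-chains there is a randomized $O(\sqrt{\log n})$-approximation. On arbitrary classes of acyclic digraphs, and under the nonuniform ETH, approximation takes time $T^{\Theta(1)}$ up to polynomial factors.

The constants have not been optimized, and the degree of the polynomial in Theorem 1 depends on the class through the directed grid theorem. We have not classified classes that contain cycles and are not closed. It would be interesting to find a parameter that plays the role of $T$ for them.
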